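# Sharp Dimension Ranges for Adaptive Rank-based Tests of High Dimensional Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Feng (2024) combined the maximum and the sum of squares of $p$ marginal Wilcoxon statistics, using a Gumbel limit and an asymptotic independence result based on stationarity and strong mixing. We keep only their condition on rank correlations and determine how large $p$ may be. Their Gumbel limit holds if and only if $\log p=o(n^{1/2})$. An explicit correction extends it to $\log p=o(n^{2/3})$, and in that range the maximum is asymptotically independent of every U-statistic of bounded order. The exponent $2/3$ is sharp for both conclusions. For normal scale mixtures, calibration by the exact marginal distribution is valid whenever $\log p=o(n)$. In the two sample problem the sharp range depends on the imbalance between the samples.

*Keywords:* Asymptotic independence, Moderate deviation, Phase transition, Rank-based test.

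## 1 Introduction

Tests for a mean vector with more coordinates than observations are needed in genetics, economics and many other areas. Hotelling's statistic is not available in this setting, and two families of substitutes have been developed. Sum-type tests, such as those of Bai and Saranadasa (1996) and Chen and Qin (2010), accumulate many small signals. Max-type tests, such as that of Cai et al. (2014), look for a few large ones.

Since the sparsity of the signal is unknown, the two types are often combined, and the combination is calibrated through their asymptotic independence. Hsing (1995) proved such independence for stationary mixing sequences. Xu et al. (2016) and He et al. (2021) built adaptive tests on this phenomenon. Feng et al. (2022) removed mixing for Gaussian data under spectral conditions. Zhao et al. (2026) treated rank statistics of mutually independent coordinates, and Shi (2026) gave a general criterion that recovers several of the existing results.

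For heavy-tailed data it is natural to use ranks. Ouyang et al. (2022) proposed a sum of squared Wilcoxon statistics. Zhang and Feng (2024) added the corresponding maximum. Their Theorem 2.1 states a Gumbel limit under a condition on rank correlations, and asymptotic independence under additional stationarity and mixing conditions. It places no restriction on $p$, although the Gaussian coupling in its proof needs $\log p=o(n^{1/3})$. The recent moderate deviation theorems of Wu et al. (2026) cover studentized Wilcoxon statistics under more general null hypotheses. They allow thresholds $o(n^{1/6})$, which for the Gumbel limit again means $\log p=o(n^{1/3})$. For $t$-statistics, Fan et al. (2007) found the range $o(n^{1/3})$ for normal calibration and $o(n^{1/2})$ for the bootstrap.

We show that Wilcoxon statistics can be calibrated up to $\log p=o(n^{2/3})$ under the correlation condition alone, and that this range is sharp. The marginal correction is the first nonzero term of Cramér's series (Petrov, 1975). The new point is that the *joint* tails still factorize. One would expect dependence among the absolute values of the coordinates to contribute a factor $\exp\{c(\log p)^2/n\}$, but two terms of this order cancel exactly.

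Asymptotic independence then follows by applying the limit theorem to the data together with a partly resampled copy. This step uses the principle of Benjamini et al. (1999) that noise sensitive and noise stable events are nearly uncorrelated, and a bound of Harsha et al. (2014). Related ideas for Gaussian maxima are described by Chatterjee (2014).

Section 2 states the results for one and two samples. Section 3 gives examples, and Section 4 concludes. The proofs are in the Appendix.

## 2 High dimensional mean test

Throughout, $n,p\to\infty$, and the distribution of the data may change with $n$.

### 2.1 One sample test

Let $X_1,\dots,X_n\in\mathbb R^p$ be i.i.d. with continuous marginal distribution functions $F_j$, and let $X_1-\mu$ have the same law as $\mu-X_1$. We test
$$H_0:\mu=0\quad\text{versus}\quad H_1:\mu\ne0. \tag{2.1}$$
The signed-rank statistic of coordinate $j$ is $U_j=\sum_{i\le l}I(X_{ij}+X_{lj}>0)$. Put
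$$V_j=\frac{U_j-n(n+1)/4}{\sqrt{n(n+1)(2n+1)/24}},\qquad M=\max_{j\le p}|V_j|,\qquad S=\sum_{j=1}^pV_j^2 .$$
The null tail probability $q(z)=P(|V_1|>z)$ depends only on $n$ and $z$. Let $\Sigma=(\sigma_{jk})$ be the Spearman correlation matrix of $X_1$. For a fixed null distribution it is the limiting correlation matrix of the $V_j$.

**Assumption 2.1.** There are a constant $\rho<1$ and positive sequences $\delta=o(1/\log p)$ and $\zeta\to0$ such that $|\sigma_{jk}|\le\rho$ for $j\ne k$, and all but $o(p)$ indices $j$ satisfy $\#\{k:|\sigma_{jk}|\ge\delta\}\le p^{\zeta}$.

This is Assumption 2.3 of Zhang and Feng (2024), read as in condition (2) of Feng et al. (2022). Their max-type statistic and its corrected version are
$$T_{max}=M^2-2\log p+\log\log p,\qquad T^*_{max}=T_{max}+\frac{3M^4}{10\,n}. \tag{2.2}$$
Write $G(y)=\exp(-\pi^{-1/2}e^{-y/2})$ and $p_M=1-G(T^*_{max})$.

Under Assumption 2.1 alone, $S$ need not be asymptotically normal (see Section 3). We therefore use its randomization p-value
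$$p_S=P_\gamma\{S(\gamma X)>S(X)\}+U\,P_\gamma\{S(\gamma X)=S(X)\}. \tag{2.3}$$
Here $\gamma$ multiplies the $n$ observations by independent fair signs, and $U$ is an independent uniform variable. Under $H_0$, $p_S$ is exactly uniform (Hoeffding, 1952).

Call a statistic *of order $d$* if it is a sum of real measurable functions, each depending on at most $d$ observations. No moment condition is imposed, and the functions may change with $n$. Every U-statistic or V-statistic of order $d$ qualifies. In particular, $S$ has order 4 and $\sum_jV_j^r$ has order $2r$.

**Theorem 2.1.** *Suppose that $H_0$ in (2.1) and Assumption 2.1 hold, and that $\log p=o(n^{2/3})$.*

*(i) We have*
$$\sup_z\big|P(M\le z)-\{1-q(z)\}^p\big|\to0, \tag{2.4}$$
*and $P(T^*_{max}\le y)\to G(y)$ for every $y$.*

*(ii) For fixed $d,k$ and any statistics $S_1,\dots,S_k$ of order $d$,*
$$\sup_{x\in\mathbb R^k,\,z}\big|P(S_a\le x_a\ \forall a,\ M\le z)-P(S_a\le x_a\ \forall a)\,P(M\le z)\big|\to0 .$$

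*(iii) The pair $(p_S,p_M)$ converges in law to two independent uniform variables. The same holds with any statistic of fixed order in place of $S$ in (2.3).*

The sum-type statistic of Zhang and Feng (2024) is an affine function of $S$. Part (ii) therefore gives their independence statement without stationarity or mixing. By (iii), the Cauchy combination of Liu and Xie (2020),
$$T_{com}=1-F_C\big[\tfrac12\tan\{(\tfrac12-p_M)\pi\}+\tfrac12\tan\{(\tfrac12-p_S)\pi\}\big],$$
is asymptotically uniform, where $F_C$ is the standard Cauchy distribution function. Rejecting when $T_{com}\le\alpha$ thus has asymptotic size $\alpha$.

Since $T^*_{max}\ge T_{max}$, the correction cannot reduce the power of the max-type test. The next result shows when it is needed.

**Corollary 2.1.** *Under $H_0$ and Assumption 2.1, $T_{max}$ converges in law to $G$ if and only if $\log p=o(n^{1/2})$. If $(\log p)^2/n\to c\in[0,\infty]$, then $P(T_{max}\le y)\to G(y+6c/5)$.*

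To show that $2/3$ is sharp, take the Legendre polynomials $g_2(x)=(3x^2-1)/2$ and $g_3(x)=(5x^3-3x)/2$. Define a law $\mathcal P_r$ on $\mathbb R^p$ by drawing a fair sign $\omega$ and then $p$ independent coordinates with density
$$\tfrac12\{1+\omega g_r(x)\},\qquad -1\le x\le1 .$$
The marginals are uniform and $\Sigma=I_p$. The law $\mathcal P_3$ is symmetric about zero. Below, $Z$ is a standard normal variable.

**Theorem 2.2.** *Let the data have law $\mathcal P_3$, let $(\log p)^3/n^2\to a\in(0,\infty)$, and put $\beta^2=96a/1225$. For each $\lambda\in(0,\infty)$ there are thresholds $z=z_n$ with $pq(z)\to\lambda$. For any such thresholds and any $x\in(-\infty,\infty]$,*
$$P\Big(\frac{S-p}{\sqrt{\operatorname{Var}S}}\le x,\ M\le z\Big)\to E\Big[I\Big(\frac{Z^2-1}{\sqrt2}\le x\Big)\exp\{-\lambda e^{-\beta^2/2}\cosh(\beta Z)\}\Big].$$

For $x=\infty$ the limit exceeds $e^{-\lambda}$ by Jensen's inequality, while independent coordinates give $e^{-\lambda}$. Hence no critical values depending only on $(n,p)$ have asymptotic size $\alpha\in(0,1)$ under both laws. The exponential factor is strictly decreasing in $Z^2$, so asymptotic independence fails too.

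The range can be enlarged if small correlations force approximate invariance under changes of sign. For $J\subset\{1,\dots,p\}$, let $X_J$ be the corresponding subvector of one observation. Let $X_J^\pm$ be obtained by multiplying its coordinates by independent fair signs.

**Assumption 2.2.** For each $t\ge2$ there is a constant $C_t$ such that, whenever $|J|=t$,
$$d_{TV}(X_J,X_J^\pm)\le C_t\max_{j\ne k\in J}|\sigma_{jk}| .$$

**Theorem 2.3.** *Suppose that $H_0$ and Assumptions 2.1 and 2.2 hold, and that $\log p=o(n)$. Then (2.4) and parts (ii) and (iii) of Theorem 2.1 hold, with $p_M=1-\{1-q(M)\}^p$.*

### 2.2 Two sample test

Consider independent samples $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ from two translates of a distribution with continuous marginals. The null hypothesis is that the translates coincide, and symmetry is not required. Put $N=n+m$, and assume that $n/N$ stays bounded away from 0 and 1. Let
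$$V_j=\frac{\sum_{i,l}I(X_{ij}>Y_{lj})-mn/2}{\sqrt{mn(N+1)/12}} .$$
Define $M,S,q,T^*_{max},p_M,p_S$ as before, with $N$ in place of $n$ in (2.2), and with $\gamma$ a uniform permutation of the pooled sample in (2.3). Set
$$\Delta_2=\frac{(n-m)^2(\log p)^2}{mnN},\qquad \Delta_3=\frac{(\log p)^3}{N^2}.$$

**Theorem 2.4.** *Suppose that the two sample null hypothesis holds.*

*(i) Under Assumption 2.1, if $\Delta_2+\Delta_3\to0$, then all conclusions of Theorem 2.1 hold.*

*(ii) Suppose that $\Delta_2\to a_2<\infty$ and $\Delta_3\to a_3<\infty$. For each $\lambda\in(0,\infty)$ there are thresholds with $pq(z)\to\lambda$. For any such thresholds, under $\mathcal P_r$,*
$$P(M\le z)\to E\exp\{-\lambda\ell_r(Z)\},\qquad r=2,3,$$
*where*
$$\ell_2(x)=e^{\beta_2x-\beta_2^2/2},\quad \ell_3(x)=e^{-\beta_3^2/2}\cosh(\beta_3x),\quad \beta_2=\frac{2\sqrt{a_2}}5,\quad\beta_3=\frac{\sqrt{96a_3}}{35}.$$
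*In particular, (2.4) fails under $\mathcal P_r$ if $a_r>0$.*

The sharp range is therefore $\log p=o(N^{2/3})$ when $|n-m|=O(N^{5/6})$. It is $\log p=o(N^{1/2})$ when $n/m$ tends to a limit other than one.

## 3 Examples

**Normal scale mixtures.** Let an observation be $AX^\circ$, where $A>0$ is independent of $X^\circ\sim N(0,R)$ and $R=(r_{jk})$ is a correlation matrix. This covers the normal and all multivariate $t$ laws. With independent copies $A',A''$ of $A$, the Gaussian arcsine formula gives
$$\sigma_{jk}=\frac6\pi E\arcsin\frac{r_{jk}A^2}{\sqrt{(A^2+A'^2)(A^2+A''^2)}} .$$
The right side is odd in $r_{jk}$, convex on $[0,1]$, and equal to 1 at 1. Hence $|\sigma_{jk}|\le|r_{jk}|$, and Assumption 2.1 holds whenever $R$ satisfies it.

Restricting the expectation to $A\ge\max(A',A'')$ gives $|\sigma_{jk}|\ge|r_{jk}|/\pi$. By Pinsker's inequality, $N(0,R_J)$ is within $C_t\max_{j\ne k\in J}|r_{jk}|$ of $N(0,I_t)$ in total variation. Scale mixtures of the latter law are invariant under sign changes, so Assumption 2.2 holds. Theorem 2.3 thus covers every one sample null model simulated by Zhang and Feng (2024).

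**A non-normal sum.** Under $\mathcal P_3$ with $p/n^6\to\infty$, the standardized $S$ converges in law to $(Z^2-1)/\sqrt2$; see the end of Appendix C. Theorem 2.1 nevertheless applies as long as $\log p=o(n^{2/3})$.

**Size of the correction.** For $n=100$ and $p=200,400,600$, treating $T^*_{max}$ as Gumbel predicts sizes $0.038$, $0.036$, $0.035$ for the uncorrected 5% test. Table 1 of Zhang and Feng (2024) reports $0.036$, $0.033$, $0.033$ for normal data. This comparison is only an illustration, and no new simulation is reported here.

## 4 Conclusion

A condition on rank correlations is enough to calibrate the adaptive Wilcoxon test up to $\log p=o(n^{2/3})$, and under that condition the range cannot be enlarged. The maximum may be combined with any statistic of fixed order. This supplies the independence from the maximum that is needed for the rank-based U-statistic family suggested by Zhang and Feng (2024). Rates of convergence, joint limits under local alternatives, and a two sample version of Theorem 2.3 are not treated here.

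## Appendix

### Appendix A: Notation and auxiliary lemmas

We treat both designs together, under the null hypothesis. Write $L=\log p$, and let $X=(X_1,\dots,X_N)$ be the pooled sample. Put $\xi_{ij}=2F_j(X_{ij})-1$, and let $\xi=(\xi_j)$ be a generic row, so that $\sigma_{jk}=3E\xi_j\xi_k$. Define

- for one sample: $N=n$, $\nu=0$ and $\chi(x,y)=\operatorname{sign}(x)I(|y|\le|x|)$;
- for two samples: $\nu=(n-m)/N$ and $\chi(x,y)=\operatorname{sign}(x-y)$.

Then $E\chi(x,\xi_j)=x$ for $|x|\le1$. The numbers
$$b_{ij}=N^{-1}\sum_{l=1}^N\chi(\xi_{ij},\xi_{lj})\in[-1,1] \tag{A.1}$$
are the rescaled signed ranks or centered ranks. The sums $B=\sum_ib_{ij}^2=N/3+O(1)$ and $\sum_ib_{ij}^4=N/5+O(1)$ are nonrandom. For two samples, $\sum_ib_{ij}=\sum_ib_{ij}^3=0$.

The statistic $\hat\sigma_{jk}=3N^{-1}\sum_ib_{ij}b_{ik}$ has mean $\sigma_{jk}+O(1/N)$. The bounded differences inequality gives
$$P(|\hat\sigma_{jk}-\sigma_{jk}|>x)\le Ce^{-cNx^2}. \tag{A.2}$$

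Let $\epsilon_1,\dots,\epsilon_N$ be i.i.d. signs with mean $\nu$ and variance $\kappa=1-\nu^2$, independent of $X$. Put $W_j=\sum_i\epsilon_ib_{ij}$. Let $\mathcal E$ be the sure event for one sample, and $\{\sum_i\epsilon_i=N\nu\}$ for two samples. By symmetry or exchangeability, $(V_j)$ has the law of $(W_j/s)$ given $\mathcal E$, where $s^2=\kappa B\{1+O(1/N)\}$.

The function $K(x)=\log Ee^{x(\epsilon_1-\nu)}$ satisfies
$$K(x)=\frac{\kappa x^2}2+\frac{\kappa_3x^3}6+\frac{\kappa_4x^4}{24}+O(|\nu||x|^5+x^6),\qquad \kappa_3=-2\nu\kappa,\quad\kappa_4=-2\kappa(1-3\nu^2). \tag{A.3}$$

Unless stated otherwise, $L=o(N)$, $L\le z^2\le3L$, $w=sz$ and $\theta=w/(\kappa B)$. Thus
$$\theta^2=\frac{3z^2}{\kappa N}\{1+O(1/N)\},\qquad\theta\to0,\qquad\theta\sqrt N\to\infty .$$
For $|J|=t$, put $W=(W_j)_{j\in J}$, $\bar b_i=\sum_{j\in J}b_{ij}$ and $h(x)=\prod_{j=1}^t e^{-x_j}I(x_j>0)$. Given $X$, let $Q$ be the law of the signs tilted by $\exp(\theta\sum_i\bar b_i\epsilon_i)$. Under $Q$ they are independent, with means $\nu+K'(\theta\bar b_i)$ and variances $\kappa+o(1)$. For any event $\mathcal E'$ determined by the signs, Cramér's change of measure gives
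$$P\big(\min_{j\in J}W_j>w,\ \mathcal E'\mid X\big)=e^{\sum_iK(\theta\bar b_i)-t\theta w}\,E_Q\big[h\{\theta(W-w\mathbf 1)\}I(\mathcal E')\big]. \tag{A.4}$$

The first lemma is a local limit theorem of the type proved by Stone (1965). We write $\varphi_\Gamma$ for the $N(0,\Gamma)$ density.

**Lemma A.1.** *Fix $t,l\ge0$. Let $\epsilon_i$ be independent signs. Let $b_i\in[-1,1]^t$ and $e_i\in\{0,\pm1\}^l$ be nonrandom, each $e_i$ having at most one nonzero entry. Suppose that $(W,Y)=\sum_i\epsilon_i(b_i,e_i)$ has mean $m_N$ and covariance $N\Gamma$, with $\lambda_{\min}(\Gamma)\ge c>0$. If $\theta\to0$ and $\theta\sqrt N\to\infty$, then*
$$E\big[h\{\theta(W-v)\}I(Y=y)\big]=\frac{2^l}{\theta^tN^{(t+l)/2}}\Big\{\varphi_\Gamma\Big(\frac{(v,y)-m_N}{\sqrt N}\Big)+o(1)\Big\},$$
*uniformly over such arrays, $v\in\mathbb R^t$ and $y\in\sum_ie_i+2\mathbb Z^l$.*

*Proof.* First replace $h$ by a continuous integrable function $h_0$ whose Fourier transform has compact support. Use Fourier inversion and
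$$I(Y=y)=\pi^{-l}\int_{[-\pi/2,\pi/2]^l}e^{\mathrm iu\cdot(Y-y)}\,du .$$
The expectation becomes $2^l\theta^{-t}N^{-(t+l)/2}$ times
$$(2\pi)^{-t-l}\int\hat h_0\Big(\frac{x'}{\theta\sqrt N}\Big)\phi_N(x)\,e^{-\mathrm ix\cdot\{(v,y)-m_N\}/\sqrt N}\,dx .$$
Here $x=(x',x'')$ ranges over $\|x''\|_\infty\le\pi\sqrt N/2$, and $\phi_N$ is the characteristic function of $\{(W,Y)-m_N\}/\sqrt N$.

On the support of the integrand, $|x\cdot(b_i,e_i)|/\sqrt N\le\pi/2+O(\theta)\le2$. Since $|Ee^{\mathrm iu\epsilon_i}|^2=1-\operatorname{Var}(\epsilon_i)\sin^2u$, we get $|\phi_N(x)|\le e^{-c'|x|^2}$ there. Also $\phi_N(x)-e^{-x^T\Gamma x/2}\to0$ for each $x$, uniformly over the arrays. Dominated convergence gives the assertion for $h_0$, with $\varphi_\Gamma$ multiplied by $\int h_0$.

For $t=1$ there are such functions $h_-\le h\le h_+$ with $\int(h_+-h_-)$ arbitrarily small (Graham and Vaaler, 1981). For general $t$, use the majorant $\prod_jh_+(x_j)$ and the minorant
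$$\prod_jh_+(x_j)-\sum_j(h_+-h_-)(x_j)\prod_{k\ne j}h_+(x_k).\qquad\square$$

**Lemma A.2.** *Fix $d$. Let $H=N^{1-d}\sum_{i_1,\dots,i_d}f(X_{i_1},\dots,X_{i_d})$ with $|f|\le\tau\to0$, and put $f_1(x)=\sum_{a=1}^dE\{f(X_1,\dots,X_d)\mid X_a=x\}$. Then*
$$\log Ee^H=N\,Ef+\tfrac N2\operatorname{Var}f_1(X_1)+O(\tau+N\tau^3).$$

*Proof.* The Hoeffding decomposition gives $H=NEf+H_1+R+O(\tau)$. Here $H_1=\sum_i\{f_1(X_i)-Ef_1\}$ and $R=N\sum_{k=2}^d\binom dkR_k$, where $R_k$ is a completely degenerate U-statistic of order $k$ with kernel bounded by $2^k\tau$. Such statistics satisfy
$$P(N^{k/2}|R_k|>x\tau)\le C\exp(-cx^{2/k})$$
by Arcones and Giné (1993, Proposition 2.3). As $|R_k|\le2^k\tau$, this implies $P(N|R_k|>x\tau)\le Ce^{-cx}$. Hence $Ee^{u|R|}\le C$ for $u=c'/\tau$.

Let $D=e^{H_1}/Ee^{H_1}$ and $u'=u/(u-1)=1+O(\tau)$. The cumulant generating function $\Psi$ of one summand of $H_1$ and its derivative are $O(\tau^2)$ on $[1,2]$. Therefore
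$$\log\|D\|_{u'}=N\{\Psi(u')/u'-\Psi(1)\}=O(N\tau^3).$$
Hölder's inequality gives $E(De^{\pm R})\le\exp\{C(\tau+N\tau^3)\}$. The product of these two expectations is at least one, so $\log E(De^R)=O(\tau+N\tau^3)$. Finally, $\log Ee^{H_1}=\frac N2\operatorname{Var}f_1+O(N\tau^3)$. $\square$

Under Assumption 2.1 we may enlarge $\delta$ so that $\delta\ge L^{-2}$. Let $\mathcal D$ be the set of $p-o(p)$ indices that satisfy the counting bound. Call $J$ *separated* if $|\sigma_{jk}|<\delta$ for all distinct $j,k\in J$. The counting of clusters in the next proof follows Cai et al. (2014) and Feng et al. (2022).

**Lemma A.3.** *Let Assumption 2.1 hold and $L=o(N)$. Let $\bar q$ be continuous on $[\sqrt L,\sqrt{3L}]$, with $\log\bar q(z)\sim-z^2/2$ uniformly. Suppose that for each fixed $t$, for all but $p^{t-1+o(1)}$ of the $t$-subsets $J$ of $\mathcal D$,*
$$P(\varsigma_jV_j>z\ \ \forall j\in J)=\{1+o(1)\}\,\bar q(z)^t, \tag{A.5}$$
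*uniformly in $J$, $z$ and the signs $\varsigma_j$. Then (2.4) holds, and for each $\lambda\in(0,\infty)$ there are thresholds $z_\lambda$ with $pq(z_\lambda)\to\lambda$.*

*Proof.* By continuity, choose $z=z_\lambda$ with $2p\bar q(z)=\lambda$. Then $z^2\sim2L$, and (A.5) with $t=1$ gives $pq(z)\to\lambda$. The probability of an exceedance outside $\mathcal D$ is therefore $o(1)$.

We first prove a rough bound. For any $J$ of fixed size and any $a_j\in[0,1]$,
$$P\big(\min_{j\in J}|V_j|>z\big)\le\exp\Big\{-z^2\Big(\sum_ja_j-\frac12\sum_{j,k}a_ja_k|\sigma_{jk}|\Big)+o(L)\Big\}. \tag{A.6}$$
Fix signs $\varsigma_j$ and put $c_i=\theta\sum_j\varsigma_ja_jb_{ij}$. By Lemma A.1 with $t=0$, tilting by $\exp(\sum_ic_i\epsilon_i)$ multiplies $P(\mathcal E)$ by at most a constant. So
$$E\big(e^{\sum_ic_i\epsilon_i}\mid X,\mathcal E\big)\le Ce^{\sum_iK(c_i)}=\exp\Big\{\frac{z^2}2\sum_{j,k}\varsigma_j\varsigma_ka_ja_k\hat\sigma_{jk}+o(L)\Big\}.$$
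By (A.2), all $|\hat\sigma_{jk}-\sigma_{jk}|$ with $j,k\in J$ are at most $(L/N)^{1/4}$, outside an event of probability $Ce^{-c\sqrt{LN}}$. This probability is smaller than every fixed power of $1/p$. Markov's inequality and a sum over the signs give (A.6).

Join distinct $j,k\in\mathcal D$ by an edge when $|\sigma_{jk}|\ge\delta$. There are at most $p^{r+o(1)}$ subsets of size $t$ with $r$ connected components. If $r<t$, keep the two ends of one edge and one vertex from each other component. Apply (A.6) with $a_j=1/(1+\rho)$ on the edge and $a_j=1$ elsewhere. The probability is at most $p^{-(r-1)-2/(1+\rho)+o(1)}$, so these subsets contribute $o(1)$ in total.

A separated $t$-subset has probability at most $p^{-t+o(1)}$, by (A.6) with all $a_j=1$. Hence the separated exceptions to (A.5) also contribute $o(1)$. It follows that
$$\sum_{J\subset\mathcal D,\,|J|=t}P\big(\min_{j\in J}|V_j|>z\big)\to\frac{\lambda^t}{t!}.$$
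Bonferroni's inequalities give $P(M\le z_\lambda)\to e^{-\lambda}$. Also $\{1-q(z_\lambda)\}^p\to e^{-\lambda}$. Both functions in (2.4) are monotone, so a finite grid of values of $\lambda$ gives uniformity. $\square$

### Appendix B: Proof of Theorem 2.1 and Theorem 2.4 (i)

The growth conditions and $\delta=o(1/L)$ say that
$$\sqrt{N\delta}\,\theta\to0,\qquad\sqrt N|\nu|\theta^2\to0,\qquad\sqrt N\theta^3\to0. \tag{B.1}$$

#### Proof of Theorem 2.1 (i)

We verify (A.5) with
$$\bar q(z)=\frac1{z\sqrt{2\pi}}\exp\Big(-\frac{z^2}2-\frac{3z^4}{20N}\Big).$$

**Step 1: higher mixed moments are small for most sets.** For any random variable $A$ with $|A|\le1$,
$$\#\{k\in\mathcal D:|E(A\xi_k)|>\sqrt\delta\}\le p^\zeta/\delta=p^{o(1)}. \tag{B.2}$$
Indeed, suppose the set has $u$ elements, and let $\varsigma_k$ be the sign of $E(A\xi_k)$. Summing over the set and using the Cauchy–Schwarz inequality,
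$$u^2\delta\le E\Big(\sum_k\varsigma_k\xi_k\Big)^2\le\tfrac13(up^\zeta+u^2\delta),$$
which gives (B.2).

Call a separated set $J\subset\mathcal D$ *regular* if, for each $k\in J$:

- (a) $|E(A\xi_k)|\le\sqrt\delta$ for every monic monomial $A$ of degree 2 or 3 in $(\xi_j)_{j\in J\setminus\{k\}}$;
- (b) $\sup_{|y|\le1}|E\{\chi(\xi_j,y)\xi_k\}|\le2\sqrt\delta$ for every $j\in J\setminus\{k\}$.

The expectation in (b) is 1-Lipschitz in $y$, so it suffices to bound it by $\sqrt\delta$ on a grid of $O(\delta^{-1/2})$ points. By (B.2), all but $p^{t-1+o(1)}$ of the $t$-subsets of $\mathcal D$ are regular.

Negating a coordinate preserves regularity and the null hypothesis, and it negates $V_j$. So it is enough to prove (A.5) for regular $J$ with all signs positive. All estimates below are uniform in $J$ and $z$.

**Step 2: the exponent.** For $x\in\mathbb R^J$ put
$$\Pi_r(x)=\frac{(\sum_jx_j)^r-\sum_jx_j^r}{r!},\qquad\psi=\kappa\theta^2\Pi_2+\kappa_3\theta^3\Pi_3+\kappa_4\theta^4\Pi_4 ,$$
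and let $H=\sum_i\psi\{(b_{ij})_{j\in J}\}$. By (A.3) and (B.1), uniformly in the data,
$$\sum_iK(\theta\bar b_i)=\sum_{j\in J}\sum_iK(\theta b_{ij})+H+o(1).$$
Since $\kappa_4/\kappa^2=-2+O(\nu^2)$,
$$\sum_iK(\theta b_{ij})-\theta w=-\frac{w^2}{2\kappa B}+\frac{\kappa_4N\theta^4}{120}+o(1)=-\frac{z^2}2-\frac{3z^4}{20N}+o(1).$$
Thus (A.4) gives
$$P\big(\min_{j\in J}V_j>z\big)=\{1+o(1)\}\,\bar q(z)^t\,E(e^H\mathcal I), \tag{B.3}$$
where
$$\mathcal I=(z\sqrt{2\pi})^t\,E_Q\big[h\{\theta(W-w\mathbf 1)\}I(\mathcal E)\big]\big/P(\mathcal E).$$

**Step 3: the cancellation.** Substitute (A.1) into $H$, with a separate summation index for each factor of each monomial. This puts $H$ in the form of Lemma A.2, with $d=5$, $\tau=O(\theta^2)$ and $Ef=E\psi(\xi)$.

The argument indexed by $i$ contributes $\psi(\xi)$ to $f_1$. The other arguments contribute $O(\theta^2\sqrt\delta)$ through $\Pi_2$, by (b). They contribute $O(|\nu|\theta^3+\theta^4)$ through $\Pi_3$ and $\Pi_4$. Hence
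$$f_1=\kappa\theta^2\Pi_2(\xi)+O(\theta^2\sqrt\delta+|\nu|\theta^3+\theta^4).$$

We have $E\Pi_2=O(\delta)$. Apart from the terms $x_j^2x_k^2$, every monomial in $\Pi_3$, $\Pi_4$ and $\Pi_2^2$ contains a variable to the first power. Such a monomial has expectation $O(\sqrt\delta)$ by (a). With $v=\sum_{j<k}E\xi_j^2\xi_k^2$, it follows that
$$E\Pi_3=O(\sqrt\delta),\qquad E\Pi_4=v/4+O(\sqrt\delta),\qquad\operatorname{Var}\Pi_2=v+O(\sqrt\delta).$$
Lemma A.2 now yields
$$\log Ee^H=N\theta^4\Big(\frac{\kappa_4}4+\frac{\kappa^2}2\Big)v+O\big(\theta^2+N\theta^2\delta+N|\nu|\theta^3\sqrt\delta+N\theta^4\sqrt\delta+N|\nu|\theta^5+N\theta^6\big).$$
Each error term after the first is a product of two quantities from (B.1). The factor $N\theta^4$ may diverge, but
$$\frac{\kappa_4}4+\frac{\kappa^2}2=\kappa\nu^2 .$$
So the main term also tends to zero, and $Ee^H\to1$. Applied to $2H$, the same calculation gives $\log Ee^{2H}\le C(1+L^2/N)$.

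**Step 4: the local factor.** Since $L^3=o(N^2)$, we can choose $a_N\to0$ so slowly that
$$\log N+L^2/N=o(a_N^2N/L).$$
Let $\mathcal A$ be the event that $|\hat\sigma_{jk}|\le\delta+a_N/\sqrt L$ for all distinct $j,k\in J$. We have $K'(x)=\kappa x+O(|\nu|x^2+|x|^3)$. On $\mathcal A$, therefore, (B.1) gives
$$E_QW_j=\kappa\theta B+\frac{\kappa\theta N}3\sum_{k\in J\setminus\{j\}}\hat\sigma_{jk}+o(\sqrt N)=w+o(\sqrt N).$$
Moreover $\operatorname{Cov}_Q(W)/N=(\kappa/3)I_t+o(1)$ on $\mathcal A$.

For two samples, $Y=\sum_i\epsilon_i$ has $Q$-mean $N\nu+o(\sqrt N)$, variance $N\{\kappa+o(1)\}$, and covariance $o(N)$ with each $W_j$. Also $P(\mathcal E)\sim2/\sqrt{2\pi\kappa N}$. Apply Lemma A.1, with $l=0$ for one sample and $l=1$ for two. Since $\theta\sqrt{\kappa N/3}\sim z$, it gives $\mathcal I=1+o(1)$ uniformly on $\mathcal A$.

We always have $\mathcal I\le N^C$. By (A.2), Step 3 and the Cauchy–Schwarz inequality,
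$$E\{e^H(1+\mathcal I)I(\mathcal A^c)\}\le CN^C\exp\{CL^2/N-ca_N^2N/L\}\to0 .$$
Hence $E(e^H\mathcal I)\to1$, and (B.3) proves (A.5).

Lemma A.3 now gives (2.4). If $z>0$ solves $z^2+3z^4/(10N)=2L-\log L+y$, then $z^2\sim2L$ and
$$pq(z)\sim2p\bar q(z)\to\pi^{-1/2}e^{-y/2}.$$
This is the Gumbel limit of $T^*_{max}$. $\square$

#### Proof of Theorem 2.1 (ii) and (iii)

Fix $\tau\in(0,1)$. Form $X^\tau$ by replacing each observation, independently with probability $\tau$, by an independent copy. The pairs $(X_i,X_i^\tau)$ are i.i.d. in $\mathbb R^{2p}$ and satisfy the null hypothesis. Their Spearman matrix is
$$\begin{pmatrix}\Sigma&(1-\tau)\Sigma\\(1-\tau)\Sigma&\Sigma\end{pmatrix},$$
which satisfies Assumption 2.1. By (2.4) in dimension $2p$, uniformly in $z$,
$$P\{M(X)\le z,\ M(X^\tau)\le z\}=\{1-q(z)\}^{2p}+o(1).$$
Put $f_z=I(M\le z)-P(M\le z)$. Together with (2.4) in dimension $p$, this gives $\sup_z|Ef_z(X)f_z(X^\tau)|\to0$.

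The operator $\mathcal T_\tau f=E\{f(X^\tau)\mid X\}$ is self-adjoint, and $\mathcal T_\tau^2=\mathcal T_{2\tau-\tau^2}$. Hence $\sup_z\|\mathcal T_\tau f_z\|_2\to0$ for every fixed $\tau$. For any $g$ with values in $[0,1]$, writing $g=\mathcal T_\tau g+(g-\mathcal T_\tau g)$ gives
$$|E(f_zg)|\le\|\mathcal T_\tau f_z\|_2+E|g(X)-g(X^\tau)|. \tag{B.4}$$

We use the following theorem of Harsha et al. (2014; Theorem 1.3 of the arXiv version). Let $\varsigma$ be uniform on $\{\pm1\}^N$, and obtain $\varsigma'$ by flipping each coordinate independently with probability $\tau$. Then the sign of any real polynomial of degree at most $d$ differs at $\varsigma$ and $\varsigma'$ with probability at most $C_d\tau^{1/(4d+6)}$. Since the cube is finite, this covers both strict and weak inequalities.

We transfer the bound to the data by the device of Blais et al. (2010). Take independent samples $X^+$ and $X^-$. Choosing the $i$th observation from one of them according to $\varsigma_i$, and then according to $\varsigma_i'$, produces a pair with the law of $(X,X^\tau)$. Given $X^+$ and $X^-$, a statistic $S_a$ of order $d$ is a polynomial of degree at most $d$ in $\varsigma$. Consequently
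$$P\big[I\{S_a(X)\le x\}\ne I\{S_a(X^\tau)\le x\}\big]\le C_d\tau^{1/(4d+6)}\quad\text{for all }x. \tag{B.5}$$
Apply (B.4) to $g=I(S_a\le x_a\ \forall a)$, and use (B.5) with a union bound. Letting $N\to\infty$ and then $\tau\to0$ proves (ii).

For (iii), note that $S(\gamma X)-S(X)$ has the same order $d$ as $S$, for each fixed $\gamma$. Given $U$, the p-value $p_S$ is a convex combination of the indicators that these differences are positive or nonnegative. By (B.5),
$$E\{|p_S(X)-p_S(X^\tau)|\mid U\}\le C_d\tau^{1/(4d+6)} .$$
So (B.4) gives $\sup_z|E\{f_z\,\phi(p_S)\}|\to0$ for each Lipschitz $\phi:[0,1]\to[0,1]$. Now $p_S$ is uniform, and $p_M$ is an asymptotically uniform monotone function of $M$. This proves (iii).

All the arguments cover both designs, so Theorem 2.4 (i) is proved as well. $\square$

#### Proof of Corollary 2.1

If $L=o(n^{2/3})$, Theorem 2.1 gives $M^2/(2L)\to1$ in probability. Hence
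$$T_{max}=T^*_{max}-\frac{6L^2}{5n}\{1+o_P(1)\},$$
which gives the stated limit.

By passing to subsequences, it remains to treat $L\ge n^{3/5}$. Let $z^2=2L-\log L+y$. Under $H_0$, $V_1$ has the law of $\sum_kk\epsilon_k/(\sum_kk^2)^{1/2}$. Chernoff's bound and $\log\cosh x\le x^2/2-c\min(x^2,x^4)$ give
$$pq(z)\le2p\exp\{-z^2/2-c\min(z^2,z^4/n)\}\le C\sqrt L\,e^{-cL^{1/3}}\to0 .$$
Thus $P(T_{max}\le y)\to1$. The equivalence follows by taking subsequences along which $L^2/n$ converges in $[0,\infty]$. $\square$

### Appendix C: Proof of Theorem 2.2 and Theorem 2.4 (ii)

Now $\sqrt N|\nu|\theta^2$ and $\sqrt N\theta^3$ are bounded. For one sample take $r=3$ and $a_3=a$. For two samples we may assume $n\le m$. Let $\omega=(\omega_i)$ be the latent signs of the observations. Given $\omega$, the $V_j$ are i.i.d., so
$$P(M\le z\mid\omega)=\{1-P(|V_1|>z\mid\omega)\}^p. \tag{C.1}$$

**Step 1: a representation.** For one sample, sort the observations by $|X_{i1}|$. Let $u_k$ and $\epsilon_k$ be the absolute value and the sign of the first coordinate of the $k$th observation. Let $\eta_k$ be $\epsilon_k$ times its latent sign, and put $b_k=k/N$.

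For two samples, sort by $X_{i1}$. Let $u_k$ be the $k$th value and $\eta_k$ its latent sign. Let $\epsilon_k=1$ if it comes from the first sample and $\epsilon_k=-1$ otherwise, and put $b_k=(2k-N-1)/N$.

In both cases $V_1=W/s$ with $W=\sum_k\epsilon_kb_k$. The vector $\epsilon$ is independent of $(u,\eta)$, because $g_3$ is odd in the first case and by exchangeability in the second. It has the law of the signs in Appendix A given $\mathcal E$. Define
$$Z_N=\frac{\sum_k(\epsilon_k-\nu)\eta_k}{\sqrt{\kappa N}},\qquad\hat\beta=\frac{\sum_k\eta_kK'(\theta b_k)}{\sqrt{\kappa N}} .$$
In the original ordering, $Z_N$ is a linear combination of the $\omega_i$ with variance one and with coefficients that are constant within each sample. It is sub-Gaussian and converges in law to $Z$.

**Step 2: the marginal tail.** Put
$$d_0=\frac{\sum_kb_kK'(\theta b_k)-w}{\sqrt{\kappa N/3}}.$$
Put $d_1=0$ for one sample and $d_1=\sum_kK'(\theta b_k)/\sqrt{\kappa N}$ for two. Both numbers are nonrandom and bounded. By (A.4) and Lemma A.1,
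$$\frac{q(z)}2\sim\tilde q(z):=\frac1{z\sqrt{2\pi}}\exp\Big\{\sum_kK(\theta b_k)-\theta w-\frac{d_0^2+d_1^2}2\Big\}.$$
The function $\tilde q$ is continuous and $\log\tilde q(z)\sim-z^2/2$. So thresholds with $pq(z)\to\lambda$ exist. By monotonicity of $q$, all such thresholds satisfy $z^2\sim2L$. Fix one such sequence.

**Step 3: the conditional tail.** The variances of uniform order statistics give $E\sum_k|b_k-u_k|=O(\sqrt N)$. Replacing $b_k$ by $u_k$ turns the sums below into i.i.d. sums. Thus $N^{-1}\sum_k\eta_kb_k\to E\{\xi_1g_r(\xi_1)\}=0$ in probability, and
$$\hat\beta=\sqrt{N/\kappa}\;E\{g_r(\xi_1)K'(\theta\xi_1)\}+O_P(\theta).$$
We have $E\{\xi_1^2g_2(\xi_1)\}=2/15$ and $E\{\xi_1^3g_3(\xi_1)\}=2/35$. Expand $K'$ and use $\theta^2\sim6L/(\kappa N)$. This gives $\hat\beta\to\beta_2$ for $r=2$ and $\hat\beta\to-\beta_3$ for $r=3$, in probability. For the latter limit, note that $a_3>0$ forces $\nu\to0$.

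For one sample let $Y=\sum_k\epsilon_k\eta_k$. For two samples let $Y$ be the pair of sums of the $\epsilon_k$ over $\{\eta_k=1\}$ and $\{\eta_k=-1\}$. This pair is linearly equivalent to $(\sum_k\epsilon_k,\sum_k\epsilon_k\eta_k)$, and in this case $N^{-1}\sum_k\eta_k\to0$ in probability.

Condition on $\eta$, and consider the law of the i.i.d. signs and its tilt $Q$. Under both, the variables $W$, $\sum_k\epsilon_k\eta_k$ and, for two samples, $\sum_k\epsilon_k$ have mutual correlations $o_P(1)$. Apply (A.4) to the event $\{Y=y\}$, and divide by the untilted probability of that event. Use Lemma A.1 for both numerator and denominator. Since $Z_N$ is tight,
$$P(V_1>z\mid\eta,Y)=\tilde q(z)\Big[\exp\Big\{-\frac{(Z_N-\hat\beta)^2}2+\frac{Z_N^2}2\Big\}+o_P(1)\Big].$$
For the lower tail, replace $b_k$ by $-b_k$. This leaves $\tilde q$ unchanged and multiplies the limit of $\hat\beta$ by $(-1)^r$. Therefore
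$$P(|V_1|>z\mid\eta,Y)/q(z)=\ell_r(Z_N)+o_P(1).$$

The left side is nonnegative with mean one. The variables $\ell_r(Z_N)$ are uniformly integrable, with means tending to one. So the remainder tends to zero in $L^1$.

By exchangeability, $P(|V_1|>z\mid\omega)$ depends only on the within-sample sums of the $\omega_i$. These sums are functions of $(\eta,Y)$, and they determine $Z_N$. Taking conditional expectations given them and using (C.1), we obtain
$$P(M\le z\mid\omega)=\exp\{-\lambda\ell_r(Z_N)\}+o_P(1). \tag{C.2}$$
Bounded convergence proves Theorem 2.4 (ii).

**Step 4: the sum in the one sample case.** Write $X_{i1}=\omega_iX_i'$, where the $X_i'$ are i.i.d. with density $(1+g_3)/2$ and independent of $\omega$. Let $b_i'$ be their signed ranks divided by $N$. Then
$$E(V_1^2\mid\omega)=1+Nc_N(Z_N^2-1),\qquad c_N=E(b_1'b_2')/B .$$
The $|X_i'|$ are uniform on $[0,1]$, and $E\{\operatorname{sign}X_i'\mid|X_i'|=u\}=g_3(u)$. Given $|X_1'|=u$ and $|X_2'|=v$, the product of the two unsigned ranks has mean
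$$2+(N-2)\{u+v+2\min(u,v)\}+(N-2)(N-3)uv .$$
Since $\int_0^1ug_3(u)\,du=0$ and $\int_0^1g_3(u)\,du=-1/8$,
$$N^2E(b_1'b_2')=\frac1{32}+2(N-2)\int_0^1\!\!\int_0^1\min(u,v)g_3(u)g_3(v)\,du\,dv\ge\frac1{32},$$
because the kernel $\min(u,v)$ is positive semidefinite. So $c_N\ge cN^{-3}$.

Conditional independence and $V_j^2\le N$ now give
$$E\Big\{\frac{S-p}{pNc_N}-(Z_N^2-1)\Big\}^2\le\frac{CN^6}p\to0 .$$
As $\operatorname{Var}(Z_N^2)\to2$, it follows that
$$\frac{S-p}{\sqrt{\operatorname{Var}S}}=\frac{Z_N^2-1}{\sqrt2}+o_P(1).$$
This step uses only $p/N^6\to\infty$. Combining it with (C.2) proves Theorem 2.2. $\square$

### Appendix D: Proof of Theorem 2.3

Here $K=\log\cosh$. Redefine $\theta$ as the solution of $\sum_k(k/N)\tanh(\theta k/N)=w$. Since $L=o(N)$, we have $\theta\sim z\sqrt{3/N}$. Put
$$\bar q(z)=\frac1{z\sqrt{2\pi}}\exp\Big\{\sum_kK(\theta k/N)-\theta w\Big\}.$$
This function is continuous, and $\log\bar q(z)\sim-z^2/2$. We prove (A.5) for every separated $J$. As before, we may take all signs positive.

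First, for $\vartheta\in\mathbb R^J$ with $|\vartheta|=O(\theta)$,
$$Ee^{\vartheta\cdot W}=\{1+o(1)\}\prod_{j\in J}\prod_{k=1}^N\cosh(\vartheta_jk/N). \tag{D.1}$$
To see this, recall that $W$ has the law of $(\sum_ib_{ij})_{j\in J}$. If the observations had the law of $X_J^\pm$, these sums would be independent and (D.1) would be exact.

Change the law of the observations one at a time. With the others fixed, $\sum_j\vartheta_j\sum_ib_{ij}$ is a constant plus $\sum_j\phi_j(x_j)$, where $x$ is the observation being changed and $|\phi_j|\le C\theta$. Now
$$e^{\sum_j\phi_j}=1+\sum_j\phi_j+O(\theta^2).$$
The two laws have the same marginals, so the linear term has the same mean under both. By Assumption 2.2, the means of the remainder differ by $O(\theta^2\delta)$. Each change therefore multiplies the expectation by $1+O(\theta^2\delta)$. Since $N\theta^2\delta\to0$, (D.1) follows.

Let $\mathbb Q$ be the joint law of $(X,\epsilon)$ tilted by $\exp(\theta\sum_{j\in J}W_j)$. Given $X$, the signs have law $Q$. Take $\vartheta=\theta\mathbf 1+u/\sqrt N$ in (D.1). Under $\mathbb Q$, the moment generating function of $(W-w\mathbf 1)/\sqrt N$ then tends to $e^{|u|^2/6}$. Hence
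$$E_{\mathbb Q}|W-w\mathbf 1|^2/N\to t/3 .$$
Also $\operatorname{tr}\operatorname{Cov}_Q(W)/N\to t/3$ uniformly in $X$. Subtracting shows that $(E_QW-w\mathbf 1)/\sqrt N\to0$ in $\mathbb Q$-probability.

Let $\mathcal A$ be the event that $|\hat\sigma_{jk}-\sigma_{jk}|\le(L/N)^{1/4}$ for all $j,k\in J$. On $\mathcal A$ we have $\operatorname{Cov}_Q(W)/N=I_t/3+o(1)$. By (A.2), (D.1) and the Cauchy–Schwarz inequality,
$$\mathbb Q(\mathcal A^c)\le Ce^{CL-c\sqrt{LN}}=o(z^{-t}).$$
Lemma A.1, applied given $X$ on $\mathcal A$, now yields $E_{\mathbb Q}h\{\theta(W-w\mathbf 1)\}\sim(z\sqrt{2\pi})^{-t}$. Therefore
$$P\big(\min_{j\in J}V_j>z\big)=e^{-t\theta w}\,Ee^{\theta\sum_jW_j}\;E_{\mathbb Q}h\{\theta(W-w\mathbf 1)\}\sim\bar q(z)^t .$$
Lemma A.3 gives (2.4). Comparing $M$ with the thresholds $z_\lambda$ shows that $1-\{1-q(M)\}^p$ is asymptotically uniform.

It remains to check Assumption 2.2 for the doubled vector $(X_i,X_i^\tau)$. If an index set contains both copies of a coordinate, its largest correlation is at least $1-\tau$, and the bound is trivial. Otherwise the set corresponds to disjoint $J_1,J_2\subset\{1,\dots,p\}$. Its law is then a mixture of the law of $X_{J_1\cup J_2}$ and the product of the laws of $X_{J_1}$ and $X_{J_2}$. The bound holds with constant $2C_t/(1-\tau)$.

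So (2.4) also holds in dimension $2p$, and the proof of Theorem 2.1 (ii) and (iii) applies unchanged. $\square$
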